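\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Rs}{\mathbb R}
\newcommand{\Es}{\mathbb E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Ds}{\mathcal D}
\newcommand{\Xc}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}

\title{An exact minimax approach to robust nonlinear filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust sigma point Kalman filter of Yi and Zorzi solves a minimax game in which the center of a Kullback--Leibler ball has been replaced by a Gaussian density. We solve the game with its true center, for every measurement function and every tolerance. When the value is finite the minimax estimator is unique, and a saddle point exists if and only if the tolerance does not exceed a critical level, which can be finite. We also determine the exact order of the loss caused by the sigma point approximation for nearly linear models, and give conditions under which this loss remains small uniformly in time.
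\end{abstract}

\section{Introduction}

Sigma point Kalman filters estimate the state of a nonlinear system by replacing, at each step, the joint density of state and observation with a Gaussian one \cite{julier,ckf,sarkka}. When the model is itself uncertain, an established design principle is to minimize the largest mean squared error over a Kullback--Leibler (KL) ball around the nominal model. Levy and Nikoukhah solved this game for a Gaussian center \cite{LN04}, see also \cite{fauss}, and its recursive use leads to robust Kalman filters for linear systems \cite{LN13,URKF}.

Yi and Zorzi \cite{YZ} posed the game for nonlinear systems. Regarding it as intractable, they moved the center of the ball to its sigma point approximation and solved the modified game \cite[Theorem 3]{YZ}. Their least favorable model is shown to be well defined when the measurement function grows at most linearly and the tolerance is small \cite[Theorem 5]{YZ}. They give no bound relating the two games. The robust extended Kalman filter of \cite{jang}, built on Wasserstein balls, comes with a bound on its true error, but it too is minimax for a surrogate. Error bounds for Gaussian approximations of the Bayes filter can be found in \cite{carrillo,calvello,karvonen}, and time-uniform ones in \cite{delmoral}. They use distances of total variation or Wasserstein type. These do not control the worst case over a KL ball, which depends on exponential moments of the squared error.

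Several ingredients for a non-Gaussian center are known. The link between KL uncertainty and risk-sensitive estimation is classical \cite{dey,boel}, and the optimality of a risk-sensitive strategy under its own tilted law is exploited in \cite{merhav}. Socratous, Rezaei and Charalambous \cite{socratous} formulate the estimation game for general nominal laws and obtain maximizing measures by weak$^*$ arguments. For a \emph{fixed} loss, the worst case over a KL ball is computed in \cite{ahmadi}; Breuer and Csisz\'ar \cite{breuer,csiszar} show that it may cease to be attained beyond a critical radius, and that almost worst case densities cluster around a single density.

In this paper we first solve the original game, with no growth condition on the model and no restriction on the tolerance $c$ (Theorem \ref{th_main}). The solution contains \cite[Theorem 3]{YZ} as the case of a Gaussian center. As one would expect, the estimator is risk-sensitive. The new part is the complete description of the game: it has a value, the estimator is unique, and a saddle point exists exactly for $c\le c^\star$. The existence of a saddle point for all $c$ is asserted in \cite[Section 3]{YZ}; we show that it fails for the sensor $h(x)=x+k\tanh x$, for every $k>0$. For the cubic sensor, on the other hand, our solution exists at all times and for all tolerances, whereas the sigma point estimator has infinite worst-case error.

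Our second contribution is a guarantee for the sigma point estimator in the original game. For a Gaussian prior and a nonlinearity of size $\eta$, its relative excess over the minimax value is at most of order $\min\{\eta,(1+c)\eta^2\}$, and this order is attained (Theorem \ref{th_acc} and Proposition \ref{p_sharp}). Adding a suitable constant to the estimator lowers the excess to order $\eta^2$ uniformly in $c$, which no affine estimator can improve. Finally, we compare the two recursions and obtain bounds that do not depend on the horizon (Theorem \ref{th_time}).

Section \ref{sec_2} states the problem and Section \ref{sec_3} solves it. Section \ref{sec_4} analyzes the sigma point approximation. The lower bounds and the examples are in Section \ref{sec_5}, and Section \ref{sec_6} collects some closing comments.

{\em Notation.} $\Nc(\mu,P)$ is the Gaussian density with mean $\mu$ and covariance $P$, and $\phi=\Nc(0,I)$ in any dimension. We write $\Ds(q,p)=\int q\ln(q/p)$, and $\Es_q$ for the expectation under $q$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|u\|_P^2=u^\top Pu$, and $|P|$ is the determinant. Estimators, and densities, that agree almost everywhere (a.e.) are identified.

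\section{Problem Formulation}\label{sec_2}

The nominal model is
\begin{equation}\label{model}
x_{t+1}=f(x_t)+Bv_t,\qquad y_t=h(x_t)+Dv_t,
\end{equation}
with $x_t\in\Rs^n$, $y_t\in\Rs^m$ and $f,h$ Borel functions. The noise $v_t$ is normalized, white, Gaussian and independent of $x_0\sim\pi_0=\Nc(\hat x_0,P_0)$, where $P_0>0$. We assume $Q:=BB^\top>0$, $R:=DD^\top>0$ and $BD^\top=0$, and we set $\psi(y|x)=\Nc(h(x),R)$.

Let $\pi_t$ be the a priori density of $x_t$ given $y_0,\dots,y_{t-1}$ and let $\bar p_t(x,y)=\psi(y|x)\pi_t(x)$. In \cite{YZ} nature replaces $\psi$ with a function $\tilde\psi\ge0$ normalized by $\iint\tilde\psi\pi_t=1$. This amounts to choosing the joint density $q=\tilde\psi\pi_t$ in the ambiguity set
\[
\Bc_t=\{q:\ \Ds(q,\bar p_t)\le c_t\},\qquad c_t>0 .
\]
For a measurable estimator $g:\Rs^m\to\Rs^n$ let $\ell_g(x,y)=\frac12\|x-g(y)\|^2$ and $J(q,g)=\Es_q\ell_g\in[0,\infty]$. The game \cite[Eq.~(10)]{YZ} is
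\begin{equation}\label{game}
V_t=\inf_g\Rc_t(g),\qquad \Rc_t(g)=\sup_{q\in\Bc_t}J(q,g).
\end{equation}
Its least favorable density $q_t^\star$ determines the next prior:
\begin{equation}\label{rec}
\tilde\pi_t(x)=q_t^\star(x|y_t),\qquad \pi_{t+1}=\int\Nc(f(x),Q)\,\tilde\pi_t(x)\,dx .
\end{equation}
In particular, every $\pi_t$ is smooth and strictly positive.

We now recall the approximation used in \cite{YZ}. A sigma point rule consists of finitely many nodes $\lambda^i\in\Rs^n$ and weights $W_m^i\in\Rs$, $W_c^i\ge0$, such that
\begin{equation}\label{rule}
\sum_iW_m^i=1,\qquad \sum_iW_m^i\lambda^i=\sum_iW_c^i\lambda^i=0,\qquad \sum_iW_c^i\lambda^i(\lambda^i)^\top=I .
\end{equation}
This covers the unscented, cubature and Gauss--Hermite rules admitted in \cite{YZ}. Given $(\hat x,P)$ and $(h,R)$, put $\Xc^i=\hat x+\sqrt P\lambda^i$, $m_y=\sum_iW_m^ih(\Xc^i)$ and
\[
K_y=\sum_iW_c^i(h(\Xc^i)-m_y)(h(\Xc^i)-m_y)^\top+R,\qquad
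K_{xy}=\sum_iW_c^i(\Xc^i-\hat x)(h(\Xc^i)-m_y)^\top .
\]
Since $W_c^i\ge0$, a Schur complement gives
\begin{equation}\label{schur}
K_y-K_{xy}^\top P^{-1}K_{xy}\ge R .
\end{equation}
The approximate center $\bar p^a$ is the nondegenerate Gaussian density with mean $(\hat x,m_y)$ and covariance blocks $P,K_{xy},K_y$. The conditional mean and covariance of $x$ under $\bar p^a$ are
\[
g^a(y)=\hat x+K_{xy}K_y^{-1}(y-m_y),\qquad \Sigma=P-K_{xy}K_y^{-1}K_{xy}^\top .
\]
By \cite[Theorem 3]{YZ}, the game centered at $\bar p^a$ with tolerance $c$ is solved by $g^a$. Its least favorable posterior covariance is $\tilde P=(\Sigma^{-1}-\theta^aI)^{-1}$, where $\theta^a$ solves
\[
\gamma(\theta):=\tfrac12\left(\ln|I-\theta\Sigma|+\tr\big((I-\theta\Sigma)^{-1}-I\big)\right)=c .
\]
The robust sigma point filter applies these formulas to $(\hat x_t,P_t)$ and $c_t$, which gives $\hat x_{t|t}=g_t^a(y_t)$ and $\tilde P_{t|t}$. It then takes as $(\hat x_{t+1},P_{t+1})$ the pair $(m_y,K_y)$ associated with $(\hat x_{t|t},\tilde P_{t|t})$ and $(f,Q)$. We want to solve \eqref{game} itself, and then to compare $\Rc_t(g_t^a)$ with $V_t$.

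\section{Exact robust filtering}\label{sec_3}

We drop the time index. In this section $\bar p$ is any strictly positive probability density on $\Rs^n\times\Rs^m$. For $\theta>0$ define
\[
\Lambda(\theta,g)=\ln\Es_{\bar p}\,e^{\theta\ell_g},\qquad q_{\theta,g}=e^{\theta\ell_g-\Lambda(\theta,g)}\bar p ,
\]
the latter when $\Lambda(\theta,g)<\infty$. The following facts about a fixed estimator are known \cite{ahmadi,breuer}; we include the short proof.

\begin{lem}\label{l_dual}
If $\Lambda(\theta,g)$ and $\Ds(q,\bar p)$ are finite, then
\begin{equation}\label{gibbs}
\theta J(q,g)=\Ds(q,\bar p)+\Lambda(\theta,g)-\Ds(q,q_{\theta,g}).
\end{equation}
Moreover, for every $g$,
\begin{equation}\label{dual}
\Rc(g)=\min_{\theta>0}\frac{c+\Lambda(\theta,g)}{\theta}\in(0,\infty].
\end{equation}
\end{lem}
\begin{proof}
Integrating $\ln(q/q_{\theta,g})=\ln(q/\bar p)-\theta\ell_g+\Lambda(\theta,g)$ against $q$ gives \eqref{gibbs}, and hence ``$\le$'' in \eqref{dual}. Suppose $\Rc(g)<\infty$. As a function of the tolerance, $\Rc(g)$ is nonnegative, concave and nondecreasing. It is unbounded, as one sees by conditioning $\bar p$ on $\{\ell_g>k\}$. Thus it has a supergradient $s>0$ at $c$, so that $J(q,g)-s\Ds(q,\bar p)\le\Rc(g)-sc$ whenever $\Ds(q,\bar p)<\infty$. Take $q\propto e^{\min\{\ell_g,k\}/s}\bar p$ and let $k\to\infty$. We obtain $s\Lambda(1/s,g)\le\Rc(g)-sc$.
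\end{proof}

The minimization of $\Lambda(\theta,g)$ over $g$ can be done separately for each $y$. Let
\begin{gather*}
F_\theta(a,y)=\int e^{\frac\theta2\|x-a\|^2}\bar p(x,y)\,dx,\qquad \Phi_\theta(y)=\min_{a\in\Rs^n}F_\theta(a,y),\\
\Lambda(\theta)=\ln\int\Phi_\theta(y)\,dy,\qquad \bar\theta=\sup\{\theta\ge0:\ \Lambda(\theta)<\infty\}.
\end{gather*}
The function $\Lambda$ is nonnegative and nondecreasing. For $\theta>0$, $F_\theta(\cdot,y)$ is lower semicontinuous by Fatou's lemma, coercive, and strictly convex where finite. Hence it has a unique minimizer $g_\theta(y)$ whenever $\Phi_\theta(y)<\infty$. Both $\Phi_\theta$ and $g_\theta$ are measurable, because $F_\theta$ is jointly measurable and lower semicontinuous in $a$ \cite[Corollary 14.34, Theorem 14.37]{RW}. If $\Lambda(\theta)<\infty$, then $g_\theta$ is the unique minimizer of $\Lambda(\theta,\cdot)$, and we set
\[
q_\theta=q_{\theta,g_\theta},\qquad J_\theta=J(q_\theta,g_\theta),\qquad \Gamma(\theta)=\Ds(q_\theta,\bar p)=\theta J_\theta-\Lambda(\theta).
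\]
We call $\theta>0$ {\em regular} if $\Lambda(\theta)$ and $J_\theta$ are finite and $\Es_{q_\theta}[x|y]=g_\theta(y)$ a.e. We will use the following consequence of compactness.
\begin{itemize}
\item[(M)] If coercive lower semicontinuous functions $F^k$ on $\Rs^n$ increase to $F$, then $\min F^k\uparrow\min F$. If this limit is finite and $F$ has a unique minimizer, the minimizers of $F^k$ converge to it.
\end{itemize}

\begin{lem}\label{l_reg}
Assume $\bar\theta>0$.
\begin{enumerate}
\item[(i)] If $\theta$ is regular, then $\Lambda(\theta')>\Lambda(\theta)+(\theta'-\theta)J_\theta$ for all positive $\theta'\ne\theta$. Consequently, $J_\theta$ is strictly increasing on the set of regular points.
\item[(ii)] Every $\theta\in(0,\bar\theta)$ is regular and $\Lambda'(\theta)=J_\theta$. On this interval $\Gamma$ is continuous and increases strictly from $0$ to
\[
c^\star:=\lim_{\theta\uparrow\bar\theta}\Gamma(\theta)\in(0,\infty].
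\]
\item[(iii)] If $c^\star<\infty$, then $\bar\theta$ is finite and regular, $\Lambda$ is left continuous at $\bar\theta$, and $\Gamma(\bar\theta)=c^\star$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $j_\theta(y)=\Es_{q_\theta}[\ell_{g_\theta}|y]$. Suppose that $j_\theta(y)<\infty$ and that $q_\theta(\cdot|y)$ has mean $g_\theta(y)$. For every $a$,
\[
F_{\theta'}(a,y)=\Phi_\theta(y)\,\Es_{q_\theta}\!\left[e^{\frac{\theta'}2\|x-a\|^2-\theta\ell_{g_\theta}}\,\Big|\,y\right].
\]
The exponent is not constant in $x$, and its conditional mean is at least $(\theta'-\theta)j_\theta(y)$. By Jensen's inequality,
\begin{equation}\label{point}
\Phi_{\theta'}(y)>\Phi_\theta(y)\,e^{(\theta'-\theta)j_\theta(y)} .
\end{equation}
The marginal of $y$ under $q_\theta$ is $\Phi_\theta e^{-\Lambda(\theta)}$. Integrating \eqref{point} and using Jensen's inequality again gives the first claim. The second follows by adding the inequalities for two regular points.

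(ii) Outside a single null set of $y$, $\Phi_\theta(y)$ is finite for all $\theta<\bar\theta$. For such $y$, the function $F_\theta(a,y)$ is finite and smooth on $(0,\bar\theta)\times\Rs^n$. Indeed, its integrand and the derivatives of the latter are locally dominated by multiples of the integrand of $F_{\theta'}(g_{\theta'}(y),y)$, with $\theta<\theta'<\bar\theta$. Hence $j_\theta(y)<\infty$, and the condition $\nabla_aF_\theta=0$ says that $g_\theta(y)$ is the conditional mean. So \eqref{point} holds. Integrating it with $\theta'\in(\theta,\bar\theta)$ shows that $J_\theta<\infty$, that is, $\theta$ is regular.

By \eqref{point}, $\Phi_\theta(y)$ is log-convex, hence convex, in $\theta$. Moreover, $\Phi_{\theta'}(y)$ lies between the right side of \eqref{point} and $F_{\theta'}(g_\theta(y),y)$. At $\theta'=\theta$ both bounds have value $\Phi_\theta$ and derivative $\Phi_\theta j_\theta$, so $\partial_\theta\Phi_\theta=\Phi_\theta j_\theta$. The difference quotients are monotone, so we may integrate over $y$ and obtain $\Lambda'(\theta)=J_\theta$. Being convex and differentiable, $\Lambda$ is of class $C^1$, and $\Gamma$ is continuous. By (i), $\Gamma(\theta')-\Gamma(\theta)\ge\theta(J_{\theta'}-J_\theta)>0$ for $\theta<\theta'$. Finally, $0\le\Gamma(\theta)\le\theta J_\theta\to0$ as $\theta\downarrow0$.

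(iii) Since $(\Lambda/\theta)'=\Gamma/\theta^2\le c^\star/\theta^2$, both $\Lambda(\theta)/\theta$ and $J_\theta$ stay bounded as $\theta\uparrow\bar\theta$. Take two unit balls at distance $2r$. Every $a$ is at distance at least $r$ from one of them, so $\Phi_\theta(y)e^{-\theta r^2/2}$ is bounded below by a positive function of $y$ that does not depend on $\theta$. As $r$ is arbitrary, $\Lambda(\theta)/\theta\to\infty$ for $\theta\to\infty$. Hence $\bar\theta<\infty$.

Let $\theta\uparrow\bar\theta$. By (M), $\Phi_\theta\uparrow\Phi_{\bar\theta}$, so $\Lambda(\theta)\uparrow\Lambda(\bar\theta)<\infty$ and $g_\theta\to g_{\bar\theta}$ a.e. Thus $q_\theta\to q_{\bar\theta}$ a.e., and $\sqrt{q_\theta}\to\sqrt{q_{\bar\theta}}$ in $L^2$ by Scheff\'e's lemma. Fatou's lemma gives $J_{\bar\theta}\le\lim J_\theta<\infty$. The functions $(x-g_\theta(y))\sqrt{q_\theta}$ are bounded in $L^2$ and converge a.e., hence weakly. Therefore, for bounded $\varphi$, the identity $\Es_{q_\theta}[(x-g_\theta(y))\varphi(y)]=0$ passes to the limit, and $\bar\theta$ is regular. Now (i) gives $J_{\bar\theta}\ge\lim J_\theta$, so $\Gamma(\bar\theta)=c^\star$.
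\end{proof}

We can now solve the game.

\begin{thm}\label{th_main}
Let $\bar p$ be a strictly positive density and let $c>0$. If $\bar\theta=0$, every estimator has infinite worst-case error. Otherwise, let $\theta^\star$ be the unique regular solution to
\[
\Gamma(\theta)=\min\{c,c^\star\},
\]
and set $g^\star=g_{\theta^\star}$, $q^\star=q_{\theta^\star}$.
\begin{enumerate}
\item[(i)] The unique minimax estimator is
\begin{equation}\label{est}
g^\star(y)=\operatorname*{argmin}_{a\in\Rs^n}\int e^{\frac{\theta^\star}2\|x-a\|^2}\bar p(x,y)\,dx ,
\end{equation}
and the game has the value
\begin{equation}\label{value}
V=\sup_{q\in\Bc}\inf_gJ(q,g)=\min_{\theta>0}\frac{c+\Lambda(\theta)}\theta=\frac{c+\Lambda(\theta^\star)}{\theta^\star}.
\end{equation}
\item[(ii)] Every $q\in\Bc$ satisfies $\Ds(q,q^\star)\le\theta^\star\big(V-J(q,g^\star)\big)$. In particular, every sequence approaching the supremum in \eqref{value} converges to $q^\star$ in KL divergence.
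\item[(iii)] A saddle point exists if and only if $c\le c^\star$. In that case it is unique and equal to $(q^\star,g^\star)$, and $\Ds(q^\star,\bar p)=c$.
\end{enumerate}
For every $c$, the posterior $q^\star(x|y)\propto e^{\frac{\theta^\star}2\|x-g^\star(y)\|^2}\bar p(x,y)$ has mean $g^\star(y)$.
\end{thm}
\begin{proof}
The case $\bar\theta=0$ follows from \eqref{dual}. Let $\bar\theta>0$. The derivative of $(c+\Lambda(\theta))/\theta$ on $(0,\bar\theta)$ is $(\Gamma(\theta)-c)/\theta^2$. By Lemma \ref{l_reg}, $\theta^\star$ is therefore its unique minimizer over $\theta>0$. Since $\Lambda(\theta,g)\ge\Lambda(\theta)$, \eqref{dual} shows that $V=\Rc(g^\star)=(c+\Lambda(\theta^\star))/\theta^\star$. If $\Rc(g)=V$, the minimum in \eqref{dual} must be attained at $\theta^\star$ with $\Lambda(\theta^\star,g)=\Lambda(\theta^\star)$, so $g=g^\star$. Claim (ii) follows from \eqref{gibbs} applied to $(\theta^\star,g^\star)$.

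Because $\theta^\star$ is regular, $g^\star$ is the conditional mean under $q^\star$, and
\begin{equation}\label{lowval}
\inf_gJ(q^\star,g)=J(q^\star,g^\star)=\frac{\min\{c,c^\star\}+\Lambda(\theta^\star)}{\theta^\star}.
\end{equation}
For $c\le c^\star$ this equals $\Rc(g^\star)$, so $(q^\star,g^\star)$ is a saddle point. Conversely, a saddle point $(q,g)$ satisfies $V\le\Rc(g)=J(q,g)\le J(q,g^\star)\le V$. Hence $g=g^\star$, and $q=q^\star$ by (ii). Then \eqref{lowval} forces $c\le c^\star$. This proves (iii).

It remains to prove the first equality in \eqref{value} for $c>c^\star$, in which case $\theta^\star=\bar\theta$. Fix $\theta>\bar\theta$ and restrict the integral defining $F_\theta$ to $\|x\|\le k$. Let $g^k$ and $\Lambda^k<\infty$ be the resulting counterparts of $g_\theta$ and $\Lambda(\theta)$, and put
\[
q^k=\mathbf 1_{\{\|x\|\le k\}}\,e^{\theta\ell_{g^k}-\Lambda^k}\bar p,\qquad d_k=\Ds(q^k,\bar p).
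\]
The first order condition shows that $g^k$ is the conditional mean under $q^k$. So $\|g^k\|\le k$, $d_k<\infty$, and by \eqref{gibbs}
\[
\frac{d_k+\Lambda^k}\theta=\inf_gJ(q^k,g)\le J(q^k,g^\star)\le\frac{d_k+\Lambda(\bar\theta)}{\bar\theta}.
\]
By (M), $\Lambda^k\uparrow\Lambda(\theta)=\infty$, and hence $d_k\to\infty$. For large $k$ let $w_k=(c-c^\star)/d_k$. By convexity of the divergence, $q=(1-w_k)q^\star+w_kq^k$ belongs to $\Bc$. Moreover,
\[
\inf_gJ(q,g)\ge(1-w_k)\frac{c^\star+\Lambda(\bar\theta)}{\bar\theta}+\frac{c-c^\star}\theta .
\]
The right side tends to $V$ when $k\to\infty$ and then $\theta\downarrow\bar\theta$.
\end{proof}

For $\bar p=\bar p^a$, Gaussian integration gives $g_\theta=g^a$, $\Lambda(\theta)=-\frac12\ln|I-\theta\Sigma|$, $\Gamma=\gamma$ and $c^\star=\infty$. We thus recover \cite[Theorem 3]{YZ}. Claim (ii) is the counterpart, for the game, of the clustering property in \cite{csiszar}. It shows that $q^\star$ is the natural density to use in \eqref{rec} even when $c>c^\star$. Algorithm \ref{alg} summarizes the recursion. Like the Bayes filter, it propagates a density.

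\begin{algorithm}[t]
\caption{Exact robust filter at time $t$}\label{alg}
\begin{algorithmic}[1]
\Require $\pi_t$, $c_t$, $y_t$
\State $\bar p(x,y)=\psi(y|x)\pi_t(x)$
\State $\theta_t^\star=\operatorname{argmin}_{\theta>0}\,(c_t+\Lambda(\theta))/\theta$
\State $x^\star_{t|t}=\operatorname{argmin}_aF_{\theta_t^\star}(a,y_t)$
\State $\tilde\pi_t(x)\propto\exp\big(\frac{\theta_t^\star}2\|x-x^\star_{t|t}\|^2\big)\psi(y_t|x)\pi_t(x)$
\State $\pi_{t+1}=\int\Nc(f(x),Q)\tilde\pi_t(x)\,dx$
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{r_class}
Suppose that $\int e^{s\|x\|^2}\pi_t\,dx<\infty$ for some $s>0$, as is the case at $t=0$. A constant estimator then shows that $\bar\theta>0$, whatever $h$ is. By \eqref{gibbs}, $x$ and hence $g^\star$ are square integrable under every $q\in\Bc_t$. So $g^\star$ belongs to the smaller class of estimators used in \cite{YZ}, and the proof of (iii) applies to that class as well. If $c_t<c^\star$, then $\theta^\star<\bar\theta$, so $\tilde\pi_t$ has an exponential moment of the same kind for a.e.\ $y_t$. This passes to $\pi_{t+1}$ when $f$ grows at most linearly.
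\end{rem}

\section{Accuracy of the sigma point approximation}\label{sec_4}

In this section $f$ and $h$ are of class $C^1$. The letter $C$ denotes constants that depend only on $n$, $m$ and the sigma point rule, and that may change from line to line. In particular, they do not depend on the covariances or on the linear part of the model.

\begin{defn}
The nonlinearity of $h$ relative to $(P,R)$ is
\[
\eta(h;P,R)=\min_{A}\sup_x\Big\|R^{-1/2}\Big(\frac{\partial h(x)}{\partial x}-A\Big)P^{1/2}\Big\| .
\]
Let $p$ be a positive $C^1$ density and $p^a$ a nondegenerate Gaussian density. Choose affine coordinates $z$ in which $p^a=\phi$, and write $p=\phi\,e^{U}$. For $M\ge1$ we set
\[
\Delta_M(p,p^a)=\sup_z\frac{\|\nabla U(z)\|}{M+\|z\|}.
\]
\end{defn}

Two such coordinate systems differ by an orthogonal matrix, so $\Delta_M$ is well defined. Clearly $\Delta_1\le M\Delta_M$. Values $M>1$ are needed only for the bounds that are uniform in time. For the pair $(\bar p,\bar p^a)$ we always use
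\[
z=(u,\nu),\qquad u=\Sigma^{-1/2}(x-g^a(y)),\qquad \nu=K_y^{-1/2}(y-m_y).
\]
An estimator $g=g^a+\Sigma^{1/2}\alpha(\nu)$ then has loss $\ell_g=\frac12\|u-\alpha(\nu)\|^2_\Sigma$.

\subsection{One-step performance}

The first lemma bounds the deviation between the two centers in terms of the model.

\begin{lem}\label{l_center}
Let $\Delta_M(\pi,\Nc(\hat x,P))\le\epsilon$ and $\eta(h;P,R)\le\eta\le1/C$. Let $\bar p=\psi\pi$, let $\bar p^a$ be built from $(\hat x,P)$ and $(h,R)$, and put $\rho=(1-\lambda_{\min}(K_y^{-1}R))^{1/2}$. Then $U=\ln(\bar p/\bar p^a)$ satisfies
\[
\|\nabla U\|\le(\epsilon+C\eta)(M+\|z\|),\qquad \|\nabla_\nu U\|\le(\rho\epsilon+C\eta)(M+\|z\|).
\]
\end{lem}
\begin{proof}
Write $U=U_1+U_2$ with $U_1=\ln(\pi/\Nc(\hat x,P))$, and let $\xi=(\sqrt P)^{-1}(x-\hat x)$. Then $\xi=Tz$ with $TT^\top=I$. The block of $T$ acting on $\nu$ is $(\sqrt P)^{-1}K_{xy}K_y^{-1/2}$, whose norm is at most $\rho$ by \eqref{schur}. Hence $\|\nabla U_1\|\le\epsilon(M+\|z\|)$ and $\|\nabla_\nu U_1\|\le\rho\epsilon(M+\|z\|)$.

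With the minimizing matrix $A$, put
\[
w=R^{-1/2}\big(y-h(\hat x)-A(x-\hat x)\big),\qquad r(\xi)=R^{-1/2}\big(h(x)-h(\hat x)-A(x-\hat x)\big).
\]
Then $r(0)=0$ and $r$ is $\eta$-Lipschitz. Let $\bar r=\sum_iW_m^ir(\lambda^i)$ and $r^i=r(\lambda^i)-\bar r$. By \eqref{rule}, the vector $\zeta=(\xi,w)$ has, under $\bar p^a$, mean $\mu=(0,\bar r)$ and a covariance $S$ with blocks $I$, $\sum_iW_c^i\lambda^i(r^i)^\top$ and $I+\sum_iW_c^ir^i(r^i)^\top$. Thus $\|\mu\|+\|S-I\|\le C\eta$. Up to a constant,
\[
2U_2=\|\zeta-\mu\|^2_{S^{-1}}-\|\xi\|^2-\|w-r(\xi)\|^2 ,
\]
so $\|\nabla_\zeta U_2\|\le C\eta(1+\|\zeta\|)$. Since $\zeta=\mu+S^{1/2}Oz$ with $O$ orthogonal, the same bound holds in the variable $z$.
\end{proof}

The next lemma rests on integration by parts in the manner of Stein \cite{stein}. Its point is that, for the minimax estimator, the tilt drops out of the equation for the mean. This saves a factor $1/\delta$, which is needed for the sharp dependence on $c$.

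\begin{lem}\label{l_mom}
Let $\|\Sigma\|=1$, $\|\nabla U\|\le\epsilon(M+\|z\|)$, $0\le\theta<1$ and $\delta:=1-\theta\ge4\epsilon$. Fix $\nu$ and $\alpha$, and let $\Es$ refer to the density of $u$ proportional to
$\exp\big(\frac\theta2\|u-\alpha\|_\Sigma^2-\frac12\|u\|^2+U(u,\nu)\big)$.
If $\alpha=0$ or $\alpha=\Es u$, then
\[
M+\|\nu\|+(\Es\|u\|^2)^{1/2}\le G(\nu):=\frac{M+\|\nu\|+\sqrt{n/\delta}}{1-2\epsilon/\delta}.
\]
Moreover, $\|\Es u\|\le\epsilon G(\nu)/\delta$ in the first case, and $\|\Es u\|\le\epsilon G(\nu)$ in the second.
\end{lem}
\begin{proof}
The density has Gaussian tails because $\epsilon<\delta$. Integration by parts gives
\begin{align}
\Es[u-\theta\Sigma(u-\alpha)]&=\Es\nabla_uU,\label{ibp1}\\
\Es\big[(u-\alpha)^\top(u-\theta\Sigma(u-\alpha))\big]&=n+\Es\big[(u-\alpha)^\top\nabla_uU\big].\label{ibp2}
\end{align}
Put $s^2=\Es\|u-\alpha\|^2$ and $H=M+\|\nu\|+\|\alpha\|+s$, so that $\Es\|\nabla U\|^2\le\epsilon^2H^2$. By \eqref{ibp1}, $\|\Es u\|\le\epsilon H/\delta$ in the first case and $\|\Es u\|\le\epsilon H$ in the second. In both cases $\|\alpha\|\le\epsilon H$ and $\Es[(u-\alpha)^\top u]=s^2$. Then \eqref{ibp2} gives $\delta s^2\le n+\epsilon sH$, whence $s\le\sqrt{n/\delta}+\epsilon H/\delta$. Therefore $H\le M+\|\nu\|+\sqrt{n/\delta}+2\epsilon H/\delta$, that is, $H\le G(\nu)$.
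\end{proof}

In the following theorem $\Rc$ and $V$ refer to the original game, centered at $\bar p$.

\begin{thm}\label{th_acc}
There is a constant $C$ such that, if $\epsilon:=\Delta_1(\bar p,\bar p^a)\le1/C$, then for every $c>0$
\begin{align}
\Rc(g^a)&\le\big(1+C\min\{\epsilon,(1+c)\epsilon^2\}\big)V,\label{acc1}\\
\inf_{b\in\Rs^n}\Rc(g^a+b)&\le(1+C\epsilon^2)V.\label{acc2}
\end{align}
If in addition $(1+c)\epsilon\le1/C$, then $c<c^\star$ and $1-\theta^\star\|\Sigma\|\ge1/(21(1+c))$. For the prior $\pi=\Nc(\hat x,P)$, all the statements hold with $\eta(h;P,R)$ in place of $\epsilon$.
\end{thm}
\begin{proof}
The last claim follows from the others and Lemma \ref{l_center}. Multiplying $x$ by a scalar, we may assume $\|\Sigma\|=1$. We write $V(c)$, $\theta^\star(c)$, $\theta^a(c)$ when the tolerance varies, and $\Lambda^a$, $V^a$ for the quantities of the game centered at $\bar p^a$. By \eqref{value}, $V^a$ is concave and $c\le V^a(c)\le2c+n$; for the upper bound take $\theta=1/2$.

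{\em Step 1: first order comparison.} We have $|U(z)-U(0)|\le\epsilon(1+\|z\|^2)$, and $\int\phi\,e^U=1$ gives $|U(0)|\le C\epsilon$. With $s_\pm=1/(1\mp2\epsilon)$, it follows that
\begin{equation}\label{sand}
e^{-C\epsilon}\Nc(0,s_-I)\le\bar p\le e^{C\epsilon}\Nc(0,s_+I)
\end{equation}
in the coordinates $z$. Hence
\[
\Lambda^a(s_-\theta)-C\epsilon\le\Lambda(\theta)\le\Lambda(\theta,g^a)\le\Lambda^a(s_+\theta)+C\epsilon ,
\]
and in particular $\bar\theta\ge1-2\epsilon$. For $c\ge1$, \eqref{dual} and \eqref{value} give $s_-V^a(c-C\epsilon)\le V\le\Rc(g^a)\le s_+V^a(c+C\epsilon)$. By concavity,
\begin{equation}\label{first}
(1-C\epsilon)V^a(c)\le V(c)\le\Rc(g^a)\le(1+C\epsilon)V^a(c),\qquad c\ge1 .
\end{equation}
For every $c$, \eqref{sand} also gives $V\ge\inf_gJ(\bar p,g)\ge e^{-C\epsilon}s_-\tr(\Sigma)/2\ge1/4$. Together with \eqref{first}, this yields $V\ge(1+c)/8$.

{\em Step 2: location of $\theta^\star$.} Assume that $(1+c)\epsilon$ is small. Since $\theta^\star(c)$ is nondecreasing, it suffices to bound it for $c\ge1$. With $\kappa=1/(1-\theta^a(c))$ we have $2c\ge\kappa-1-\ln\kappa\ge\kappa/2-1$, so that for every tolerance
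\begin{equation}\label{kappa}
(1-\theta^a(c))^{-1}\le4c+2 .
\end{equation}
By \eqref{value}, $V(2c)-V(c)\le c/\theta^\star(c)$ and $V^a(2c)-V^a(c)\ge c/\theta^a(2c)$. Using \eqref{first} and \eqref{kappa},
\[
\frac1{\theta^\star(c)}\ge\frac1{\theta^a(2c)}-C\epsilon\ge1+\frac1{10c}-C\epsilon\ge1+\frac1{20c}.
\]
Thus $\delta:=1-\theta^\star\ge1/(21(1+c))\ge4\epsilon$, also for $c<1$. Since $\bar\theta\ge1-2\epsilon>\theta^\star$, we have $c<c^\star$.

{\em Step 3: proof of \eqref{acc1}.} If $(1+c)\epsilon$ exceeds the threshold of Step 2, then $c\ge1$ because $\epsilon$ is small, and \eqref{acc1} follows from \eqref{first}. Otherwise $\delta\ge4\epsilon$, and $F_{\theta^\star}(\cdot,y)$ is finite and smooth for every $y$. Write $g^\star=g^a+\Sigma^{1/2}\alpha(\nu)$ and $q=q_{\theta^\star,g^a}$. The two cases of Lemma \ref{l_mom}, with $M=1$, give
\[
\|\Es_q[u|\nu]\|\le\epsilon G(\nu)/\delta,\qquad \|\alpha(\nu)\|\le\epsilon G(\nu).
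\]
We apply \eqref{dual}, and then \eqref{gibbs} to $(q,g^a)$ and to $(q,g^\star)$:
\[
\Rc(g^a)-V\le\frac{\Lambda(\theta^\star,g^a)-\Lambda(\theta^\star)}{\theta^\star}\le J(q,g^a)-J(q,g^\star)\le\Es_q[\alpha(\nu)^\top\Sigma u]\le\frac{\epsilon^2}\delta\,\Es_qG(\nu)^2 .
\]
Let $s^2=\Es_q\|z\|^2$. Integration by parts in all the variables gives $\delta s^2\le n+m+\epsilon s(1+s)$, so $s^2\le C/\delta$ and $\Es_qG^2\le C/\delta$. Hence $\Rc(g^a)-V\le C(1+c)^2\epsilon^2\le C(1+c)\epsilon^2V$.

{\em Step 4: proof of \eqref{acc2}.} For $c\le1$ take $b=0$. Let $c\ge1$ be arbitrary, write again $g^\star=g^a+\Sigma^{1/2}\alpha(\nu)$, and set $\bar U(u)=\int U(u,\nu)\phi(\nu)\,d\nu$. Jensen's inequality in $\nu$ gives
\[
e^{\Lambda(\theta^\star)}\ge\int\phi(u)\exp\Big(\bar U(u)+\frac{\theta^\star}2\int\|u-\alpha(\nu)\|_\Sigma^2\,\phi(\nu)\,d\nu\Big)du .
\]
The left side is finite, so $\bar\alpha=\int\alpha\phi\,d\nu$ exists, and the inner integral is at least $\|u-\bar\alpha\|^2_\Sigma$. We take $b=\Sigma^{1/2}\bar\alpha$.

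The Maurey--Pisier inequality \cite[Theorem 2.2]{pisier}, applied to the exponential function, implies that $\int e^{\varphi}\phi\le\int e^{2\|\nabla\varphi\|^2}\phi$ for every $C^1$ function $\varphi$ with $\int\varphi\phi=0$. Since $\|\nabla_\nu U\|^2\le3\epsilon^2(1+\|u\|^2+\|\nu\|^2)$, we get
\[
\int e^{U(u,\nu)}\phi(\nu)\,d\nu\le\exp\Big(\bar U(u)+\frac\tau4(1+\|u\|^2)\Big),\qquad \tau=C\epsilon^2\le\frac12 .
\]
The last two displays give $\Es_{\bar p}\exp\big(\theta^\star\ell_{g^a+b}-\frac\tau4(1+\|u\|^2)\big)\le e^{\Lambda(\theta^\star)}$. By H\"older's inequality and \eqref{sand},
\[
\Lambda\big((1-\tau)\theta^\star,g^a+b\big)\le(1-\tau)\Lambda(\theta^\star)+\tau\ln\Es_{\bar p}\,e^{(1+\|u\|^2)/4}\le\Lambda(\theta^\star)+C\tau .
\]
As $c+\Lambda(\theta^\star)\ge1$, \eqref{dual} and \eqref{value} yield $\Rc(g^a+b)\le V(1+C\tau)/(1-\tau)$.
\end{proof}

According to \eqref{acc2}, the sigma point {\em gain} is adequate to second order at every tolerance, including those for which no saddle point exists. The best offset $b$ solves a convex problem in $n$ variables. It depends on $h$ also away from the sigma points.

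\subsection{Propagation over time}

We now run Algorithm \ref{alg} and the robust sigma point filter on the same observations and with the same tolerances. The prior $\pi_t$ of the original game is no longer Gaussian. Define
\begin{gather*}
\epsilon_t=\Delta_M(\pi_t,\Nc(\hat x_t,P_t)),\qquad \eta_t=\eta(h;P_t,R)+\eta(f;\tilde P_{t|t},Q),\\
\nu_t=K_{y_t}^{-1/2}(y_t-m_{y_t}),\qquad \rho_t=\big(1-\lambda_{\min}(P_{t+1}^{-1}Q)\big)^{1/2}.
\end{gather*}
Thus $\epsilon_0=0$, and $\nu_t$ is the normalized innovation of the sigma point filter.

\begin{prop}\label{p_step}
Fix $\bar c>0$, and let $C$ depend also on $\bar c$, but not on $M\ge1$. Assume that $c_t\le\bar c/M^4$ and
$\omega_t:=M(1+\|\nu_t\|)(\epsilon_t+\eta_t)\le1/C$.
Then the game at time $t$ has a saddle point, and
\begin{gather}
\Rc_t(g_t^a)\le(1+C\omega_t^2)V_t,\qquad \Ds\big(\tilde\pi_t,\Nc(\hat x_{t|t},\tilde P_{t|t})\big)\le C\omega_t^2,\label{step1}\\
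\epsilon_{t+1}\le\Big(1+\frac{C(1+\|\nu_t\|)}M\Big)(\rho_t\epsilon_t+C\eta_t).\label{step2}
\end{gather}
\end{prop}
\begin{proof}
Normalize $\|\Sigma\|=1$. By Lemma \ref{l_center}, $\Delta_M(\bar p_t,\bar p_t^a)\le\epsilon:=\epsilon_t+C\eta_t$, so $\Delta_1(\bar p_t,\bar p_t^a)\le M\epsilon\le C\omega_t$. Theorem \ref{th_acc} gives the saddle point, the first bound in \eqref{step1}, and $\delta=1-\theta^\star\ge1/C$. By Lemma \ref{l_mom}, $g^\star=g^a+\Sigma^{1/2}\alpha(\nu)$ with
\begin{equation}\label{alpha}
\|\alpha(\nu)\|\le C\epsilon(M+\|\nu\|)\quad\text{for every }\nu .
\end{equation}

{\em Risk sensitivity parameters.} By \eqref{alpha} and Step 1 of the previous proof,
\[
|\ell_{g^\star}-\ell_{g^a}|+|U|\le CM\epsilon(1+\|z\|^2).
\]
For $0\le s\le\theta^\star$ we have $e^{s\ell_{g^a}}\phi\le e^{-\delta\|z\|^2/2}$. Since $M\epsilon$ is small, the mean value theorem gives
\[
\Big|\int\ell_{g^\star}^j\,e^{s\ell_{g^\star}+U}\phi\,dz-\int\ell_{g^a}^j\,e^{s\ell_{g^a}}\phi\,dz\Big|\le CM\epsilon,\qquad j=0,1,2 .
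\]
These integrals are at most $C$, and for $j=0$ they are at least one. So the variances $\partial_s^2\Lambda(s,g^\star)$ and $(\Lambda^a)''(s)=\frac12\tr\big((\Sigma^{-1}-sI)^{-2}\big)\ge\frac12$ differ by at most $CM\epsilon$. Moreover,
\[
c_t=\int_0^{\theta^\star}s\,\partial_s^2\Lambda(s,g^\star)\,ds,\qquad \gamma(\theta)=\int_0^\theta s\,(\Lambda^a)''(s)\,ds\ge\frac{\theta^2}4 .
\]
Hence $|c_t/\gamma(\theta^\star)-1|\le CM\epsilon$. As $c_t=\gamma(\theta^a)$ and $\gamma(\theta)/\theta$ is increasing, we obtain $|\theta^a/\theta^\star-1|\le CM\epsilon$. Since $\theta^a\le2\sqrt{c_t}$, it follows that
\begin{equation}\label{thetas}
\theta^a+\theta^\star\le C/M^2,\qquad |\theta^\star-\theta^a|\le C\epsilon/M .
\end{equation}

{\em Update.} In the variable $u$, the density $\Nc(\hat x_{t|t},\tilde P_{t|t})$ becomes $\Nc(0,H^{-1})$ with $H=I-\theta^a\Sigma$. The gradient in $u$ of $\ln\big(\tilde\pi_t/\Nc(\hat x_{t|t},\tilde P_{t|t})\big)$ is
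\[
(\theta^\star-\theta^a)\Sigma u-\theta^\star\Sigma\,\alpha(\nu_t)+\nabla_uU(u,\nu_t).
\]
By \eqref{alpha} and \eqref{thetas}, its norm is at most $(1+C/M)\,\epsilon\,(M+\|\nu_t\|+\|u\|)$. By \eqref{kappa} and \eqref{thetas}, $1\le\|H^{-1}\|\le1+C/M$. Passing to the variable $H^{1/2}u$ gives
\begin{equation}\label{post}
\tilde\epsilon:=\Delta_M\big(\tilde\pi_t,\Nc(\hat x_{t|t},\tilde P_{t|t})\big)\le\Big(1+\frac{C(1+\|\nu_t\|)}M\Big)\epsilon ,
\end{equation}
so $M\tilde\epsilon\le C\omega_t$. The logarithmic Sobolev inequality \cite{gross} states that $\Ds(p,\phi)\le\frac12\Es_p\|\nabla\ln(p/\phi)\|^2$. By Lemma \ref{l_mom} with $\theta=0$, $\alpha=0$ and no variable $\nu$, the right side for the posterior is at most $2\tilde\epsilon^2(M+\sqrt n)^2\le C\omega_t^2$. This completes \eqref{step1}.

{\em Prediction.} Apply Lemma \ref{l_center} to the prior $\tilde\pi_t$ and to $(f,Q)$. Denote the resulting log-ratio by $U'$ and the coordinates by $(u',\nu')$, where $\nu'=P_{t+1}^{-1/2}(x_{t+1}-\hat x_{t+1})$. Then
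\[
\nabla_{\nu'}\ln\frac{\pi_{t+1}}{\Nc(\hat x_{t+1},P_{t+1})}=\nabla_{\nu'}\ln\int\phi(u')e^{U'}du'=\Es[\nabla_{\nu'}U'\,|\,\nu'].
\]
By Lemma \ref{l_center}, and Lemma \ref{l_mom} with $\theta=0$ and $\alpha=0$, its norm is at most
\[
(\rho_t\tilde\epsilon+C\eta_t)\frac{M+\|\nu'\|+\sqrt n}{1-2(\tilde\epsilon+C\eta_t)}\le\Big(1+\frac CM\Big)(\rho_t\tilde\epsilon+C\eta_t)(M+\|\nu'\|),
\]
where we used $\tilde\epsilon+C\eta_t\le1/(4M)$. Substituting \eqref{post} proves \eqref{step2}.
\end{proof}

The next result gives a quantitative form to the informal induction that follows Theorem 3 in \cite{YZ}.

\begin{thm}\label{th_time}
Suppose that $\eta_t\le\eta$ for $0\le t\le N$, and that one of the following holds on this interval.
\begin{enumerate}
\item[(a)] $c_t\le\bar c$ and $\|\nu_t\|\le\bar\nu$, with $\bar c$ and $\bar\nu$ arbitrary.
\item[(b)] $P_{t+1}\le\beta Q$ with $\beta>1$; $\ \sum_{j=s}^t\|\nu_j\|\le\bar\nu(t-s+1)+\nu^\circ$ for all $s\le t$; and $c_t\le c^\circ$, where $c^\circ>0$ is a constant determined by $\beta$, $\bar\nu$, $n$, $m$ and the rule.
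\end{enumerate}
Then there is $C^\circ$ such that, if $\eta\le1/C^\circ$, the original game has a unique saddle point at every $t\le N$, and
\[
\Rc_t(g_t^a)\le(1+C^\circ\eta^2)V_t,\qquad \Ds\big(\tilde\pi_t,\Nc(\hat x_{t|t},\tilde P_{t|t})\big)\le C^\circ\eta^2 .
\]
Besides $n$, $m$ and the rule, $C^\circ$ depends only on $(\bar c,\bar\nu,N)$ in case (a). In case (b) it depends only on $(\beta,\bar\nu,\nu^\circ)$, and not on $N$.
\end{thm}
\begin{proof}
In case (a) take $M=1$. As long as Proposition \ref{p_step} applies, $\epsilon_{t+1}\le(1+C(1+\bar\nu))(\epsilon_t+C\eta)$.

In case (b) take $\bar c=1$ and fix the constant $C$ of Proposition \ref{p_step}. We have $\rho_t\le\rho:=(1-1/\beta)^{1/2}$. Choose $M$ so that $\sigma:=\rho\,e^{C(1+\bar\nu)/M}<1$, and set $c^\circ=M^{-4}$. If the proposition applies up to time $t$, iterating \eqref{step2} gives
\[
\epsilon_{t+1}\le C\eta\sum_{s=0}^t\rho^{t-s}\exp\Big(\frac CM\sum_{j=s}^t(1+\|\nu_j\|)\Big)\le\frac{C\,e^{C(1+\bar\nu+\nu^\circ)/M}}{1-\sigma}\,\eta .
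\]
Moreover, $\|\nu_j\|\le\bar\nu+\nu^\circ$ for every $j\le N$.

In both cases, $\omega_0$ and then each $\omega_{t+1}$ with $t<N$ are at most $\eta$ times a constant with the stated dependence. For small $\eta$, the proposition therefore applies at all $t\le N$ by induction, and \eqref{step1} gives the claim.
\end{proof}

Conditions (a) and (b) involve only quantities computed by the sigma point filter, and they are imposed on the realized data. For unbounded noise, $\nu^\circ$ measures the largest burst of innovations and in general grows with the length of the record.

\section{Examples}\label{sec_5}

In the first two subsections $n=m=1$ and $y=h(x)+v$, with $x$ and $v$ independent and standard Gaussian.

\subsection{Sharpness of the bounds}

\begin{prop}\label{p_sharp}
For every sigma point rule there is $k>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $c>0$ and $\eta\in(0,1]$ there is a smooth $h$, with $h(x)-x$ bounded and $|h'-1|\le\eta$, such that $\Rc(g^a)\ge\big(1+k\min\{\eta,(1+c)\eta^2\}\big)V$.
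\item[(ii)] Let $h(x)=x+\eta\cos x$ with $\eta>0$ small. For all sufficiently small $c$, every affine estimator $g$ has $\Rc(g)\ge(1+k\eta^2)V$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $S=\{\pm\lambda^i\}$, let $p$ be its cardinality, and let $L=\max S$. Put
\[
s=\frac{\sqrt{1+c}}{640\,p\,(2+L)},\qquad b=\frac{\eta s}{6p},\qquad r(x)=2b\prod_{\lambda\in S}\chi\Big(\frac{x-\lambda}s\Big),\qquad h(x)=x-\sqrt2\,r(x).
\]
Here $\chi:\Rs\to[0,1]$ is smooth and even, with $\chi(0)=0$, $\chi=1$ outside $(-1,1)$, and $|\chi'|\le2$. Then $|h'-1|\le\eta$. The function $r$ is even, $0\le r\le2b$, and $r=2b$ outside $\mathcal A=\{x:\operatorname{dist}(x,S)<s\}$. Since $r$ vanishes on $S$, we have $g^a(y)=y/2$.

We use the coordinates $\xi=(x-v)/\sqrt2$ and $\zeta=(x+v)/\sqrt2$, in which $\bar p=\phi$ and $x-g^a(y)=(\xi+r(x))/\sqrt2$. Let $q\propto e^{\tau(\xi+b)^2/2}\bar p$, with $\tau\in(0,1)$ chosen so that $\Ds(q,\bar p)=c$. Under $q$, $\zeta\sim\phi$ is independent of $\xi\sim\Nc(\mu,\sigma^2)$, where
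\[
\sigma^2=\frac1{1-\tau},\qquad \mu=(\sigma^2-1)b,\qquad \mu^2+\sigma^2=1+2c+\ln\sigma^2\in[1+2c,\,2+4c].
\]

We first bound $V$ from above. By the symmetry $(\xi,\zeta)\mapsto-(\xi,\zeta)$ and the bound $|r-b|\le b$,
\[
\Es_{\bar p}\,e^{\frac\tau2(\xi+r-b)^2}=\Es_{\bar p}\Big[e^{\frac\tau2(\xi^2+(r-b)^2)}\cosh(\tau\xi(r-b))\Big]\le\Es_{\bar p}\,e^{\frac\tau2(\xi+b)^2}.
\]
Hence \eqref{dual}, with $\theta=2\tau$, gives
\begin{equation}\label{upV}
4V\le4\Rc(g^a+b/\sqrt2)\le\frac2\tau\Big(c+\ln\Es_{\bar p}\,e^{\frac\tau2(\xi+b)^2}\Big)=\Es_q(\xi+b)^2\le10(1+c).
\end{equation}

Next we bound $\Rc(g^a)$ from below. Under $q$, $x\sim\Nc(\mu_x,\sigma_x^2)$ with $\mu_x\ge0$, $\sigma_x\ge1$ and $\mu_x^2+\sigma_x^2\ge1+c$. Its density is at most $1/d(x)$, where $d(x)=\max\{\sigma_x,|x-\mu_x|\}$. For $x\in\mathcal A$,
\[
\sqrt{1+c}\le\sigma_x+\mu_x\le(2+L)d(x)+s ,
\]
so $d(x)\ge\sqrt{1+c}/(2(2+L))$. As $\mathcal A$ has length at most $2ps$, its probability under $q$ is at most $1/160$. Let $T=\xi\tanh(\mu\xi/\sigma^2)$. By the same symmetry, $\Es_q[\xi(2b-r)]=\Es_q[T(2b-r)]$. Distinguishing $\mu\ge\sigma$ from $\mu<\sigma$, we find
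\[
\Es_qT^2\le\min\{\Es_q\xi^2,\ \mu^2\sigma^{-4}\Es_q\xi^4\}\le10\mu^2 .
\]
The Cauchy--Schwarz inequality gives $\Es_q[\xi(2b-r)]\le b\mu/2$, that is, $\Es_q[\xi r]\ge3b\mu/2$. Also $\Es_qr^2\ge2b^2$. With \eqref{upV},
\[
4(\Rc(g^a)-V)\ge\Es_q(\xi+r)^2-\Es_q(\xi+b)^2\ge b(\mu+b).
\]
Now $\mu+b=\sigma^2b$, and one of $\sigma^2$ and $\mu^2$ is at least $(1+c)/2$. So the right side is at least $\min\{b^2(1+c)/2,\ b\sqrt{(1+c)/2}\}$. Since $b$ is a fixed multiple of $\eta\sqrt{1+c}$, the claim follows from \eqref{upV}.

(ii) Let $g_0$ be the best affine estimator under $\bar p$, let $J_0=J(\bar p,g_0)\le1/2$, and put $\tau=\cov(x-g_0(y),\cos y)$. The slope of $g_0$ is $1/2+O(\eta)$, and $\cov(y,\cos y)=O(\eta)$. Since $x-v$ and $x+v$ are independent, expanding in $\eta$ gives
\[
\tau=-\frac\eta2\Big(\Es[(x-v)\cos x\,\sin(x+v)]+\cov(\cos x,\cos(x+v))\Big)+O(\eta^2).
\]
The two terms equal $-\frac12(e^{-1/2}-e^{-5/2})$ and $\frac12(e^{-1/2}+e^{-5/2})-e^{-3/2}$. Thus $\tau=\frac\eta2(e^{-3/2}-e^{-5/2})+O(\eta^2)$. The estimator $g_1=g_0+\tau\cos y$ has $J(\bar p,g_1)\le J_0-\tau^2/2$. Since $\Lambda(\theta,g_1)$ is finite for small $\theta$, \eqref{dual} shows that $\Rc(g_1)\to J(\bar p,g_1)$ as $c\to0$. For small $c$ and affine $g$ we conclude that $\Rc(g)\ge J_0\ge V+\tau^2/4\ge(1+\tau^2/2)V$.
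\end{proof}

\subsection{A sensor with no saddle point}

The following sensor satisfies the growth condition of \cite[Theorem 5]{YZ} and can be arbitrarily close to a linear one.

\begin{prop}\label{p_tanh}
Let $h(x)=x+k\tanh x$ with $k>0$. Then $\bar\theta=2$ and $c^\star<\infty$. Hence, for all large $c$, the game has a finite value and a unique minimax estimator, but no saddle point.
\end{prop}
\begin{proof}
Expanding the squares, we have
\[
e^{(x-a)^2}\bar p(x,y)=e^{a^2-y^2/2}\,e^{(y-2a)x-k|x|}\,w(x,y),\qquad E^{-1}\le w\le E,
\]
where $E=e^{C_k(1+|y|)}$ and $C_k$ depends only on $k$. So $F_\theta\equiv\infty$ for $\theta>2$, whereas $\Phi_2(y)\le F_2(y/2,y)\le2Ee^{-y^2/4}/k$. Thus $\bar\theta=2$ and $\Lambda(2)<\infty$. The function $F_2(\cdot,y)$ is finite exactly on the open interval $|y-2a|<k$, and it is smooth there. Hence $g_2(y)$ is the mean of $q_2(\cdot|y)$.

Let $b=y-2g_2(y)$ and $s=k-|b|\in(0,k]$. The moments $I_j=\int x^je^{bx-k|x|}w\,dx$ satisfy
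\[
\frac1{Es}\le I_0\le\frac{2E}s,\qquad |I_1|\ge\frac1{Es^2}-\frac E{k^2},\qquad I_2\le\frac{4E}{s^3}.
\]
Since $|I_1|/I_0=|g_2(y)|\le(|y|+k)/2$, we obtain $1/s\le E^2(|y|+k+1/k)$. Therefore $j_2(y)\le I_2/(2I_0)\le2E^2/s^2$ grows at most exponentially in $|y|$, and $J_2=e^{-\Lambda(2)}\int j_2\Phi_2\,dy$ is finite. So $\theta=2$ is regular. By Lemma \ref{l_reg}(i), $\Gamma(\theta)\le\theta J_\theta\le2J_2$ for $\theta<2$.
\end{proof}

By Remark \ref{r_class}, the conclusion also holds for the class of estimators used in \cite{YZ}. By Theorem \ref{th_acc}, $c^\star$ is at least of order $1/k$ for small $k$.

\subsection{Superlinear sensors}

We return to the model \eqref{model} in any dimension, with sensors that violate the growth condition of \cite{YZ}.

\begin{prop}\label{p_cubic}
Assume that for every $L>0$ there is $r_L$ such that $\|h(x)-h(x')\|\ge L\|x-x'\|$ whenever $\|x-x'\|\ge r_L$. Then, for every $f$, every sequence of tolerances and a.e.\ observation at each step, the game \eqref{game} has a finite value and a unique saddle point at all times. The assumption holds for $n=m=1$ and $h(x)=x^3$. In that case $\Rc_0(g_0^a)=\infty$ for every $c_0>0$ and every sigma point rule.
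\end{prop}
\begin{proof}
Choose points $a_1,a_2,\dots$ whose images are dense in $h(\Rs^n)$. Let $g(y)$ be the first $a_j$ such that $\|y-h(a_j)\|<\operatorname{dist}(y,h(\Rs^n))+1$. For $y=h(x)+Dv$ we have $\|h(g(y))-h(x)\|\le2\|Dv\|+1$. Hence
\[
\|x-g(y)\|\le r_L+(2\|Dv\|+1)/L\quad\text{for every }L .
\]
Thus $\Lambda(\theta,g)<\infty$ for all $\theta$, whatever the prior is. So $\bar\theta=\infty$, and $c^\star=\infty$ by Lemma \ref{l_reg}(iii). Theorem \ref{th_main} then applies at each step.

The cubic sensor satisfies $|x^3-x'^3|\ge|x-x'|^3/4$. As it is strictly increasing, \eqref{rule} gives $K_{xy}=\sum_iW_c^i(\Xc^i-\hat x_0)(h(\Xc^i)-h(\hat x_0))>0$. The error of $g_0^a$ is therefore a polynomial of degree three in the Gaussian variable $x_0$, plus independent centered noise. Hence $\Lambda(\theta,g_0^a)=\infty$ for all $\theta>0$, and \eqref{dual} completes the proof.
\end{proof}

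\section{Conclusion}\label{sec_6}

We solved the minimax game behind robust sigma point filtering without approximating the center of the ambiguity set, and found the exact range of tolerances for which it has a saddle point. Measured against this solution, the sigma point filter is minimax up to second order in the nonlinearity at any fixed tolerance. After a shift this is true uniformly in the tolerance, while for a strongly nonlinear sensor its worst-case error can be infinite. The exact filter is infinite dimensional, our constants depend on the dimensions, and the bounds that are uniform in time require small tolerances and a condition on the innovations. Finding a finite dimensional filter with a minimax guarantee for strongly nonlinear models remains open.

\end{document}
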